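# Sharp Consistency Thresholds for Split Likelihood Ratio and Classifier Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential split likelihood ratio test is known to be consistent when the learner's cumulative expected advantage over the fitted null grows linearly and the log e-values satisfy a boundedness condition. We determine how much of this is needed, without changing the test. First, we replace the known growth conditions by a single series condition that is necessary and sufficient for the guarantee. Next, we show that for composite nulls with bounded batches, under a moment and a support condition, the learner needs neither bounded log e-values nor any advantage. Its cumulative advantage after $M$ batches may be negative, of order $\sqrt{M\log\log M}$, and we identify the sharp constant for each fixed batch size. For classifier two-sample tests with growing batches, the threshold is exactly $-\sqrt{M\log\log M}$ for every pair of distinct distributions.

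## 1 Introduction

A two-sample test uses labelled data to decide whether two populations have the same law:
$$H_0: P_0=P_1\qquad\text{vs.}\qquad H_A: P_0\neq P_1 .$$
In the sequential version, the data arrive in batches and the null may be rejected after any of them. Pandeva et al. (2024a) train a classifier on past batches, divide its likelihood on the next batch by the maximized null likelihood, and multiply these ratios. The type I error is controlled for every classifier. We ask how good the classifier must be for a false null to be rejected with probability one.

We call the conditional expectation of the $m$-th log ratio, given the past, the learner's *edge* $\mu_m$. We write $A_M=\mu_1+\dots+\mu_M$.

**Related work.** The split likelihood ratio test is due to Wasserman et al. (2020). Lhéritier and Cazals (2018) built sequential two-sample tests from consistent predictors. The main theorem of Pandeva et al. (2024a) covers composite nulls and arbitrary learners. It requires positive edges whose average does not tend to zero, together with two-sided bounds on the log ratios. For related betting tests, Podkopaev and Ramdas (2023) assume an average risk strictly better than chance. Pandeva et al. (2024b) allow edges of order $\sqrt{(\log m)/m}$ when the payoffs are bounded.

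Another line of work designs the procedure instead of taking the learner as given. Ramdas (2026a) constructs a universally log-optimal two-sample test. Ramdas (2026b) and Degenne and Serré (2026) describe what the best test can achieve for a general i.i.d. null. These results do not determine whether the split test is consistent with a given learner.

Our proofs use several classical ideas. Proving iterated logarithm laws for martingales by Brownian embedding goes back to Strassen (1967). Pruitt (1981) studied one-sided laws for i.i.d. sums, and Durrett et al. (1991) studied when switching between fair games can produce a drift. The excess mass of a maximized likelihood is the quantity studied by Shtarkov (1987). In our setting the learner controls the lower tails and the variances of the increments, so the usual martingale assumptions are unavailable.

**Contributions.**

- We find the exact condition on the edge bounds and increment bounds under which the theorem of Pandeva et al. (2024a) holds (Theorem 3.1).
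- For composite nulls and a fixed batch size, we show that the threshold for $A_M$ is $-\sigma\sqrt{2M\log\log M}$, with a variational formula for $\sigma$. No boundedness is assumed (Theorem 3.2).
- For simple nulls, under a tail condition, we show that vanishing edge bounds $r_m\ge0$ guarantee consistency exactly when $\sum_m r_m/\log(m+1)=\infty$ (Theorem 3.3).
- For classifier tests of conditional independence on finite label and conditioning sets, the threshold with growing batches is $-\sqrt{dM\log\log M}$, where $d$ is the dimension of the null (Theorem 4.1). Two-sample testing is the case $d=1$.

## 2 Hypothesis Testing with E-Variables

This section fixes the setting. All proofs are in the appendix.

### 2.1 Notation

The observations $(X_n,Y_n)$ are i.i.d. with values in a product of standard Borel spaces. The null $\mathcal H_0$ is a nonempty family of conditional densities $p_\theta(y|x)$ with respect to a $\sigma$-finite measure. A constant $X$ gives the unconditional case.

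We fix an alternative $Q$ with conditional density $q(y|x)$. The symbols $\mathbb P$ and $\mathbb E$ refer to sampling from $Q$. The stream is divided into batches $(x^{(m)},y^{(m)})$ of deterministic sizes $b_m$. On a batch, $p_\theta$ and $q$ denote product densities. We write $\mathbb P_{m-1}$ and $\mathbb E_{m-1}$ for conditioning on everything before batch $m$, including any initial training sample. Finally, $u^\pm=\max(\pm u,0)$, and for large $t$,
$$\Lambda(t)=\sqrt{2t\log\log t}.$$

### 2.2 Sequential Tests and Consistency

Let $E^{(m)}\ge0$ have conditional mean at most one under every null law. Put
$$\xi_m=\log E^{(m)},\qquad S_M=\sum_{m\le M}\xi_m,\qquad \tau=\inf\{M:S_M\ge\log(1/\alpha)\}.$$
By Ville's inequality, rejecting at time $\tau$ has level $\alpha\in(0,1)$.

We call the test *consistent* if $\sup_M S_M=\infty$ almost surely, which means that it has power one at every level. It is *consistent on an event* if this holds almost surely on that event. It *fails* if $\sup_MS_M<\infty$ almost surely. In that case its power tends to zero as $\alpha\to0$.

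Throughout, we assume $\mathbb E_{m-1}|\xi_m|<\infty$ almost surely, so that the edge $\mu_m=\mathbb E_{m-1}\xi_m$ is finite.

## 3 $M$-Split Likelihood Ratio Test

Before batch $m$, a learner chooses a conditional probability density $p_A$ for that batch, as a measurable function of the past. The test uses
$$E^{(m)}=\frac{p_A(y^{(m)}|x^{(m)})}{\hat p_0(y^{(m)}|x^{(m)})},\qquad \hat p_0=\sup_\theta p_\theta. \tag{1}$$
We assume that $\hat p_0$ is measurable, and almost surely positive and finite. On a batch of size $b$, set
$$\ell_b=\log(q/\hat p_0),\qquad \gamma_b=\mathbb E\ell_b .$$
Neither quantity depends on the learner. When $\ell_b$ is integrable, $\gamma_b$ is the largest possible edge, and $p_A=q$ attains it.

### 3.1 Test Consistency

Pandeva et al. (2024a, Section 3.1) prove consistency when there are positive constants $r_m,s_m$ such that
$$\mu_m>r_m,\qquad|\xi_m|<s_m,\qquad \limsup_{M\to\infty}\frac1M\sum_{m\le M}r_m>0,\qquad\sum_m\frac{s_m^2}{m^2}<\infty. \tag{2}$$
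Our first result gives the exact condition on these two sequences.

**Theorem 3.1.** Let $0\le r_m<s_m$ and $s_m^*=\max_{k\le m}s_k$.

(a) Suppose $\mu_m\ge r_m$ and $\xi_m\le s_m$ for all $m$. For every null and all batch sizes,
$$\mathbb P(\tau>M)\sum_{m\le M}\frac{r_m}{s_m^*}\le 1+\frac{\log(1/\alpha)}{s_1}.$$
In particular, the test is consistent if $\sum_m r_m/s_m^*=\infty$.

(b) If $\sum_m r_m/s_m^*<\infty$, there are a simple null, an alternative, batch sizes and a learner for which $\mu_m>r_m$ and $|\xi_m|<s_m$ everywhere, but the test fails.

Condition (2) forces $s_M^*=o(M)$. Hence $\sum_{m\le M}r_m/s_M^*$ is unbounded, and part (a) contains the earlier theorem. Part (a) also allows $r_m\to0$, which (2) excludes. For constant $s_m$ it reduces to Wald's classical optional stopping argument.

Much more is true once we use the form of (1). We say that the null *overfits at batch size $b$* if, with positive probability over the batch covariates $x$,
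$$\int_{\{y\,:\,q(y|x)>0\}}\hat p_0(y|x)\,dy>1. \tag{3}$$
This is a mild form of being composite. For example, suppose that on a set of covariates of positive probability, two null conditionals differ and are both absolutely continuous with respect to $q(\cdot|x)$. Then (3) holds for every $b$, since the maximum of two distinct probability densities has mass greater than one.

Define
$$\sigma_b=\sup_{\tilde Q}\ \frac{\big(\mathbb E_{\tilde Q}\log(\hat p_0/\tilde q)\big)^+}{\sqrt{\chi^2(\tilde Q\,\|\,Q^{b})}}. \tag{4}$$
The supremum is over laws $\tilde Q$ of one batch with finite $\chi^2$-divergence, and $\tilde q$ is the conditional density of the labels under $\tilde Q$. We use $0/0=0$ and $u/0=\infty$ for $u>0$.

**Theorem 3.2 (Composite nulls).** Let the batch sizes be bounded. For each size $b$ in use, assume that $\mathbb E\ell_b^2<\infty$ and that the null overfits.

(a) There is $\sigma>0$ such that, for every learner, the test is consistent on the event
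$$\liminf_{M\to\infty}\frac{A_M}{\sqrt{2M\log\log M}}>-\sigma. \tag{5}$$
In particular, nonnegative edges suffice.

(b) If all batches have size $b$, then $\sigma_b>0$ and (a) holds with $\sigma=\sigma_b$.

(c) Suppose in addition that $\gamma_b>0$. Then $\sigma_b$ is finite and equals the smallest standard deviation of $\log(p_A/\hat p_0)$ among densities with edge zero. For every $c>\sigma_b$, there is a learner with deterministic edges for which $A_M/\Lambda(M)\to-c$ and the test fails.

Condition (5) concerns only the sum of the edges along the realized path. Individual edges may be random and of either sign. The assumption $\gamma_b>0$ in (c) says that some learner has a positive edge.

**Remark (Why a negative edge can suffice).** Because $\hat p_0$ has mass greater than one, no probability density can keep the ratio (1) close to one. A learner that roughly breaks even must therefore produce fluctuating log ratios. Rare large gains cannot account for these fluctuations, because $p_A/q$ has mean at most one. The fluctuations eventually carry $S_M$ over every rejection boundary.

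As an example, take no covariates, $b=1$, the null $\{\mathrm{Ber}(\theta):\theta\le1/2\}$ and $Q=\mathrm{Ber}(\log4/\log6)$. The zero-edge learner of least variance is $\mathrm{Ber}(3/4)$, so $\sigma_1=\sqrt{\log 4\cdot\log(3/2)}$.

A simple null does not overfit, and its threshold is different.

**Theorem 3.3 (General and simple nulls).** Let the batch sizes be bounded and let $r_m\ge0$.

(a) Suppose $\mathbb E\ell_b^+<\infty$ for each size in use, and $\limsup_M M^{-1}\sum_{m\le M}r_m>0$. Then every learner with $\mu_m\ge r_m$ gives a consistent test.

(b) The same holds if $\mathbb Ee^{\delta\ell_b}<\infty$ for some $\delta>0$ and each size in use, and
$$\sum_m\frac{r_m}{\log(m+1)}=\infty. \tag{6}$$

(c) Suppose there are no covariates, $\mathcal H_0=\{P\}$, $Q$ is nonatomic, and all batches have size $b$ with $0<\gamma_b<\infty$. Let $r_m\le\gamma_b$ and $r_m\to0$. If (6) does not hold, the test fails for some learner with $\mu_m\ge r_m$.

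Part (a) removes the boundedness condition from (2). Under their joint assumptions, (b) and (c) give a necessary and sufficient condition for each fixed pair $P,Q$.

## 4 Predictive Conditional Independence Testing

We now let the covariate be a pair $(X,Z)$ and test
$$H_0: X\perp\!\!\!\perp Y\mid Z .$$
Here $X$ is arbitrary, while $Y$ and $Z$ take values in finite sets $\mathcal Y$ and $\mathcal Z$. We assume that $|\mathcal Y|\ge2$ and that every cell $(y,z)$ has positive probability. The null consists of all conditional laws $p(y|z)$ and has dimension
$$d=|\mathcal Z|\,(|\mathcal Y|-1).$$
The learner is a probabilistic classifier $g_m$ trained on the past. Thus the numerator of (1) is $\prod_i g_m(y_i|x_i,z_i)$. This product form lets us remove the bound on the batch sizes.

**Theorem 4.1.** Let $b_m\ge2$ be arbitrary.

(a) There is $c>0$, depending only on $Q$, such that for every sequence of classifiers the test is consistent on the event
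$$\liminf_{M\to\infty}\frac{A_M}{\sqrt{M\log\log M}}>-c .$$

(b) If $b_m\to\infty$, then (a) holds with $c=\sqrt d$.

(c) Suppose $b_m\to\infty$ and $Q$ violates $H_0$. For every $c>\sqrt d$, there are classifiers with deterministic edges for which $A_M/\sqrt{M\log\log M}\to-c$ and the test fails.

The constant comes from Wilks' theorem. On a large batch, fitting the null adds approximately $\chi_d^2/2$ to its log-likelihood. This term has variance $d/2$, and we show that no classifier can cancel any of that variance in the limit.

## 5 Classifier Two-Sample Tests with E-Variables

Let $Z$ be constant and $Y$ binary with $0<\mathbb P(Y=1)<1$. Let $P_y$ be the law of $X$ given $Y=y$. If $N_y^{(m)}$ counts the label $y$ in batch $m$, then (1) becomes
$$E^{(m)}=\prod_{i\in\text{batch }m}\frac{g_m(y_i|x_i)}{N^{(m)}_{y_i}/b_m}. \tag{7}$$
This is the e-variable underlying the E-C2ST of Pandeva et al. (2024a). Theorem 4.1 with $d=1$ gives the following.

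**Corollary 5.1.** For arbitrary batch sizes $b_m\ge2$, the test based on (7) is consistent whenever all edges are nonnegative. If $b_m\to\infty$, it is consistent on the event
$$\liminf_{M\to\infty} \frac{A_M}{\sqrt{M\log\log M}}>-1 .$$
For every $P_0\ne P_1$, the constant $-1$ cannot be lowered.

To obtain consistency from (2), Pandeva et al. (2024a) bound the batch sizes and mix the classifier with the fitted null. The corollary shows that neither step is needed.

Our results also improve the guarantee for the mixed factor $\lambda_m+(1-\lambda_m)E^{(m)}$, which is at most $2^{b_m}$. Suppose its edges are at least $r_m\ge0$. By Lemma A.1, the mixed test is consistent if $\sum_m r_m/\max_{k\le m}b_k=\infty$.

For a constant batch size $b$ this reads $\sum_m r_m=\infty$, which is sharp when $0<r_m<\gamma_b$. Indeed, take $g_m=q$ and $1-\lambda_m=r_m/\gamma_b$. Concavity of the logarithm gives an edge of at least $r_m$, while the log factor is at most $2^br_m/\gamma_b$.

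## 6 Discussion

We have located the consistency threshold of the split likelihood ratio test in terms of the learner's edge. For a simple null, some positive edge is necessary for a guarantee. For a composite null that overfits, a slowly growing cumulative loss is allowed.

**Rejection times.** The iterated logarithm results concern eventual rejection. Near the threshold, rejection relies on fluctuations and can be very slow. These results do not improve the growth rates of log-optimal tests.

**The boundary.** We do not decide the case of equality in (5) when $\sigma=\sigma_b$. Theorem 4.1 also leaves open the threshold for infinite-dimensional nulls with growing batches.

## A Type II Error Control

Write $a=\log(1/\alpha)$ and $R_M=\sum_{m\le M}r_m$. The first lemma holds for any adapted, conditionally integrable increments $\xi_m$.

**Lemma A.1.** Let $0<t_1\le t_2\le\cdots$ and $\varepsilon_m$ be constants. Suppose $\mu_m\ge r_m\ge0$ and $\mathbb E_{m-1}(\xi_m-t_m)^+\le\varepsilon_m$. Then
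$$\mathbb P(\tau>M)\sum_{m\le M}\frac{r_m}{t_m}\le1+\frac a{t_1}+\sum_{m\le M}\frac{\varepsilon_m}{t_m}.$$

*Proof.* Let $S'_m=\sum_{k\le m}(\xi_k\wedge t_k)$, and let $\tau'\ge\tau$ be the first time $S'_m\ge a$. Put $W_m=(a-S_m')/t_m$, with $t_0=t_1$. On $\{\tau'\ge m\}$ we have $a-S'_{m-1}>0$, so
$$W_m\ge-1,\qquad\mathbb E_{m-1}W_m\le W_{m-1}-\frac{r_m-\varepsilon_m}{t_m}.$$
By induction the stopped process is integrable, and
$$-1\le\mathbb EW_{M\wedge\tau'}\le\frac a{t_1}-\sum_{m\le M}\mathbb P(\tau'\ge m)\frac{r_m-\varepsilon_m}{t_m}.$$
Now use $\mathbb P(\tau>M)\le\mathbb P(\tau'\ge m)\le1$. ∎

**Lemma A.2.** If the batch sizes form a finite set $\mathcal B$, then for every learner and every $t>0$,
$$\mathbb E_{m-1}(\xi_m-t)^+\le\varepsilon(t):=e^{-t/2}+\sum_{b\in\mathcal B}\mathbb E(\ell_b-t/2)^+ .$$

*Proof.* We have $\xi_m=\ell_{b_m}+\log(p_A/q)$ and $\mathbb E_{m-1}[p_A/q]\le1$. Apply $(\log u-t/2)^+\le ue^{-t/2}$ to $u=p_A/q$. ∎

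The counterexamples use the following fact to prescribe edges.

**Lemma A.3.** Let $h$ be bounded with $\mathbb Eh\ne0$. For every real $u$ close enough to zero, there is $\lambda=O(|u|)$ with $\mathbb E\log(1+\lambda h)=u$.

*Proof.* The left side is smooth in $\lambda$ near zero, vanishes at zero, and has derivative $\mathbb Eh$ there. ∎

### A.1 Proof of Theorem 3.1

(a) Apply Lemma A.1 with $t_m=s_m^*$ and $\varepsilon_m=0$.

(b) Choose $r'_m\in(r_m,s_m)$ with $\sum_m r'_m/s_m^*<\infty$. Let $k(m)$ be the first index $k$ with $s_k=s_m^*$, and put $w_k=\sum_{m:k(m)=k}r'_m$. Then
$$\sum_k w_k/s_k<\infty,\qquad\sum_{m\le M}r'_m\le\sum_{k\le M}w_k .$$
Also $w_k\ge r_k'$ whenever $w_k>0$. Reset to zero the finitely many $w_k$ that exceed $s_k/4$. The sums $\sum_{k\le M}(r'_k-w_k)$ remain bounded above.

Take independent $I_k\sim\mathrm{Ber}(2w_k/s_k)$ and set
$$\xi_k=r'_k-w_k+\tfrac12s_kI_k .$$
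Then $\mathbb E\xi_k=r'_k$ and $|\xi_k|<s_k$. By Borel–Cantelli, only finitely many $I_k$ equal one. Hence $\sup_MS_M<\infty$ almost surely.

It remains to realize these increments by (1). Let the null be uniform on $[0,2]$ and let $Q$ be uniform on $[0,1]$. Let $I_k$ indicate that the first observation of batch $k$ is less than $2w_k/s_k$. Set $p_A=2^{-b_k}e^{\xi_k}$ on $[0,1]^{b_k}$, and spread the remaining mass uniformly over the rest of $[0,2]^{b_k}$. There the ratio (1) equals
$$\frac{1-2^{-b_k}\mathbb Ee^{\xi_k}}{1-2^{-b_k}},$$
which lies in $(e^{-s_k},e^{s_k})$ once $b_k$ is large enough. ∎

### A.2 Proof of Theorem 3.3

(a) Here $\varepsilon(t)\to0$ as $t\to\infty$. Fix $\delta>0$ and apply Lemma A.1 with $t_1=\dots=t_M=\delta M$:
$$\mathbb P(\tau>M)\,R_M\le\delta M+a+M\varepsilon(\delta M).$$
Along a subsequence with $R_M\ge cM$ for some $c>0$, this gives $\mathbb P(\tau=\infty)\le\delta/c$. Let $\delta\to0$.

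(b) Here $\varepsilon(t)$ decays exponentially. For large $C$ and $t_m=C\log(m+1)$, the sequence $\varepsilon(t_m)$ is summable. Apply Lemma A.1.

(c) We treat a batch as a single observation, with null density $p$. Define
$$\eta_k=16\sum_{m\ge k}\frac{r_m}{m\log(m+1)},\qquad w_k=\tfrac14\eta_k\log(k+1).$$
Since (6) does not hold, $\sum_k\eta_k<\infty$ and $\eta_k=O(1/k)$. Exchanging sums and using $\sum_{k\le m}\log(k+1)\ge\frac m2\log(m+1)$ gives
$$\sum_{k\le M}w_k\ge2R_M. \tag{8}$$

Let $D=\{q>p\}$ and $h=\mathbf 1_D-P^b(D)$, so that $\mathbb Eh>0$. For large $m$, nonatomicity gives a set $D_m\subseteq D$ with $Q^b(D_m)=\eta_m$. Use the probability density
$$p_A=(1-\sqrt{\eta_m})(1+\lambda_mh)\,p+\eta_m^{-1/2}\mathbf 1_{D_m}\,q,$$
omitting the last term if $\eta_m=0$. Outside $D_m$, the log ratio equals
$$\xi_m'=\log(1-\sqrt{\eta_m})+\log(1+\lambda_mh).$$
Since $w_m=O(\sqrt{\eta_m})$, Lemma A.3 gives $\lambda_m=O(r_m+\sqrt{\eta_m})$ with $\mathbb E\xi_m'=r_m-w_m$.

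On $D_m$ we have $\xi_m\ge\frac12\log(1/\eta_m)$ and $\xi_m'\le1$. Hence, for large $m$,
$$\mu_m\ge r_m-w_m+\eta_m\big(\tfrac12\log(1/\eta_m)-1\big)\ge r_m .$$
For the finitely many remaining $m$, use $p_A=q$.

The $\xi'_m$ are independent with variances $O(r_m^2+\eta_m)$, so their total variance up to time $M$ is $O(1+R_M)$. By Kolmogorov's convergence criterion and Kronecker's lemma, their centred partial sums are $o(R_M)+O(1)$ almost surely. By Borel–Cantelli, $\xi_m=\xi_m'$ eventually. Thus $S_M\le2R_M-\sum_{m\le M}w_m+O(1)$, which is bounded above by (8). ∎

## B Iterated Logarithm Thresholds

We use three classical results.

- **Lévy's Borel–Cantelli lemma.** For adapted events $F_m$, almost surely, $F_m$ occurs finitely often if and only if $\sum_m\mathbb P_{m-1}(F_m)<\infty$.
- **Khinchin's law.** A Brownian motion $B$ satisfies $\limsup_{t\to\infty}\pm B(t)/\Lambda(t)=1$ almost surely.
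- **Hartman and Wintner (1941).** Let independent centred variables have variances tending to $\sigma^2>0$, with absolute values stochastically dominated by one square-integrable variable. Then their partial sums, divided by $\Lambda(M)$, have limit superior $\sigma$ almost surely.

### B.1 A One-Sided Criterion

Every centred integrable law on $\mathbb R$ is a mixture of centred laws on at most two points. The mixture can be chosen measurably in the law (Kallenberg, 2002, Chapter 14). We use this to construct the data from a Brownian motion $B$ and independent auxiliary randomness.

Set $T_0=0$. Given the past, draw the two points for the conditional law of $\xi_m-\mu_m$. Let $T_m=T_{m-1}+\Delta_m$ be the first time $t\ge T_{m-1}$ at which $B(t)-B(T_{m-1})$ equals one of them. Then draw batch $m$ from its regular conditional law given $\xi_m-\mu_m=B(T_m)-B(T_{m-1})$. The data keep their original law, and
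$$S_M=A_M+B(T_M).$$
From now on, the past also includes $B$ up to time $T_{m-1}$ and the randomness already used. Batch $m$ is still independent of this past. Given the past, $A_m+B(t)$ for $T_{m-1}\le t\le T_m$ is a uniformly integrable martingale with terminal value $S_m$.

Call $\xi'$ a *$K$-modification* of $\xi$ if it has the same mean, has finite variance $v$, and satisfies $\mathbb P(\xi'\ne\xi)\le v/K$. It may be defined on an extension of the probability space. By optional stopping and Markov's inequality,
$$\mu_m+B\big(T_{m-1}+(\Delta_m\wedge K)\big)-B(T_{m-1})$$
is, given the past, a $K$-modification of $\xi_m$ with variance $v_{m,K}=\mathbb E_{m-1}[\Delta_m\wedge K]$. The strong law for bounded martingale differences gives
$$T_M\ge\sum_{m\le M}v_{m,K}-o(M)\quad\text{almost surely}. \tag{9}$$

We need one condition on upper tails.

**(O)** There are $C\ge1$ and summable constants $\delta_m\ge0$ with the following property. For all $m$ and $z>0$, if $\eta=\mathbb P_{m-1}(\xi_m>z)$ satisfies $\eta+\delta_m\le1/C$, then
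$$\mathbb E_{m-1}(\xi_m-z)^+\le C\,(z+\mu_m^-+\sqrt m)\,(\eta+\delta_m).$$

**Lemma B.1.** Assume (O), and let $0<\sigma<\infty$. Then the test is consistent on the event
$$\{\liminf_M T_M/M\ge\sigma^2\}\cap\{\liminf_M A_M/\Lambda(M)>-\sigma\}.$$

*Proof.* Fix an integer $L\ge1$. Let $\Omega_L$ be the part of this event on which $S_M<L$ for all $M$. It suffices to show that $\mathbb P(\Omega_L)=0$. Put
$$z_m=L-S_{m-1},\qquad u_m=z_m+\mu_m^-+\sqrt m,\qquad\eta_m=\mathbb P_{m-1}(\xi_m>z_m).$$
By Lévy's lemma, $\sum_m\eta_m<\infty$ almost surely on $\Omega_L$.

Let $H_m=\max_{T_{m-1}\le t\le T_m}(A_m+B(t))$ and let $\epsilon>0$. When $z_m>0$ and $\eta_m+\delta_m\le1/C$, Doob's inequality and (O) give
$$\mathbb P_{m-1}(H_m>L+\epsilon u_m)\le\frac{\mathbb E_{m-1}(S_m-L)^+}{\epsilon u_m}\le\frac{C(\eta_m+\delta_m)}{\epsilon}.$$
We apply Lévy's lemma again. Almost surely on $\Omega_L$, for every rational $\epsilon>0$,
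$$H_m\le L+\epsilon u_m\quad\text{for all large }m. \tag{10}$$

On $\Omega_L$ we have $\liminf_m\Lambda(T_{m-1})/\Lambda(m)\ge\sigma$. Hence $\sqrt m=o(\Lambda(T_{m-1}))$, and there is a random $\beta\in(0,1)$ such that eventually
$$\min(A_{m-1},A_m)\ge-\beta\Lambda(T_{m-1}).$$
Moreover,
$$z_m+\mu_m^-=L-B(T_{m-1})-\min(A_{m-1},A_m).$$
Khinchin's law for $-B$ therefore gives $u_m\le3\Lambda(T_{m-1})$ eventually. By (10), for all large $m$ and all $t\in[T_{m-1},T_m]$,
$$B(t)\le L+(\beta+3\epsilon)\Lambda(t).$$
These intervals cover all large times. Taking $3\epsilon<1-\beta$ contradicts Khinchin's law for $B$. ∎

### B.2 Composite Nulls

Fix a batch size $b$ and write $\ell=\ell_b$. Let $X$ denote the covariates of the batch. Every learner's log ratio $\xi$ satisfies
$$\mathbb E[e^{\xi-\ell}\mid X]\le1. \tag{11}$$
For a probability density $\rho\in L^2(Q^b)$, put $\bar\rho=\mathbb E[\rho\mid X]$ and
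$$\zeta=\ell+\log(\rho/\bar\rho),\qquad\kappa(\rho)=-\mathbb E[\rho\zeta],$$
with $\zeta=0$ where $\rho=0$. The variable $\rho\zeta$ is integrable. Formula (4) reads $\sigma_b=\sup_\rho\kappa(\rho)^+/\|\rho-1\|_2$. From $u\le e^u-1$ we get the pointwise inequality
$$\rho\xi\le\rho\zeta+\bar\rho\,e^{\xi-\ell}-\rho. \tag{12}$$

The next lemma adapts the variance bound of Chapman and Robbins (1951) to modifications on rare events.

**Lemma B.2.** Let $\kappa=\kappa(\rho)>0$, let $\chi>0$ satisfy $\chi\ge\|\rho-1\|_2$, and let $\epsilon>0$. For all sufficiently large $K$, the following holds. If an integrable $\xi$ satisfies (11) and has mean $\mu$, then the variance $v$ of any $K$-modification $\xi'$ satisfies
$$\chi\sqrt v\ge\mu+\kappa-\epsilon .$$

*Proof.* By Jensen's inequality, $\mu\le\gamma_b$. We may therefore assume $v\le v_0:=(\gamma_b^++\kappa)^2/\chi^2$. Then $F=\{\xi'\ne\xi\}$ has probability at most $v_0/K$. Integrating (12) over $F^c$ and using (11) gives
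$$\mathbb E[\rho\xi';F^c]\le-\kappa+\mathbb E[\rho(1+|\zeta|);F].$$
By Cauchy–Schwarz,
$$\mathbb E[\rho\xi';F]\le\gamma_b^+\,\mathbb E[\rho;F]+\sqrt{v_0}\,\|\rho\mathbf 1_F\|_2 .$$
The terms on the right that involve $F$ tend to zero as $K\to\infty$, uniformly in $\xi$ and $\xi'$. So $\mathbb E[\rho\xi']\le-\kappa+\epsilon$ for large $K$. Finally,
$$\mu-\mathbb E[\rho\xi']=\mathbb E[(1-\rho)(\xi'-\mu)]\le\chi\sqrt v.\qquad ∎$$

**Proof of Theorem 3.2(a) and (b).** We first check (O). By Lemma A.2,
$$\mathbb E_{m-1}(\xi_m-z)^+\le\sqrt m\,\mathbb P_{m-1}(\xi_m>z)+\varepsilon(\sqrt m).$$
Take $\delta_m=\varepsilon(\sqrt m)/\sqrt m$. The second moment assumption gives $\sum_m\delta_m\le2\int_0^\infty\varepsilon(t)\,dt<\infty$.

Next we find, for each batch size, a density with $\kappa(\rho)>0$. By (3) and monotone convergence, there is $n$ such that $C_n=\mathbb E[e^{-\ell}\wedge n\mid X]$ exceeds one with positive probability. Take $\rho$ proportional to $(e^{-\ell}\wedge n)\mathbf 1\{C_n>1\}$. Where $\rho>0$ we have $\zeta\le-\log C_n<0$. Thus $\kappa(\rho)>0$ and $\sigma_b>0$.

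Choose any density with $\kappa(\rho)>0$ for each size in use. Let $\kappa$ be the smallest of the values $\kappa(\rho)$, and let $\chi>0$ bound all the norms $\|\rho-1\|_2$. For large $K$, Lemma B.2 and convexity give
$$\frac1M\sum_{m\le M}v_{m,K}\ge\frac{\big((A_M/M+\kappa-\epsilon)^+\big)^2}{\chi^2}.$$
Put $\sigma=\kappa/\chi$. On the event (5) we have $\liminf_MA_M/M\ge0$. Using (9) and letting $\epsilon\to0$ along a sequence gives $\liminf_MT_M/M\ge\sigma^2$ almost surely on that event. Lemma B.1 proves (a).

With a single batch size, $\kappa/\chi$ can be chosen along a sequence tending to $\sigma_b$. A countable union of events proves (b). ∎

**Proof of Theorem 3.2(c).** Let $\mathcal C$ be the set of $\xi\in L^2(Q^b)$ satisfying (11). It is convex, it is closed by Fatou's lemma, and it contains $\ell$. By (3), it does not contain $0$.

For $u\ge0$, let $f_u$ be the $L^2$-projection of the constant $u$ onto $\mathcal C$. Since $f_u\wedge u\in\mathcal C$, we have $f_u\le u$. In particular, $\mathbb Ef_0<0$. Expanding $\|f_u-u\|_2^2\le\|\ell-u\|_2^2$ gives
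$$\mathbb Ef_u\ge\gamma_b-\mathbb E\ell^2/(2u),$$
which is positive for large $u$. Projections are continuous, so $\mathbb Ef_u=0$ for some $u>0$. Write $f=f_u$. Then $f\ne0$, and $\rho=1-f/u$ is a probability density.

The projection inequality says that $\mathbb E[\rho\xi]\le\mathbb E[\rho f]$ for all $\xi\in\mathcal C$. Apply it to
$$\xi=\ell+\log\frac{\rho+\delta}{\bar\rho+\delta}\in\mathcal C$$
and let $\delta\downarrow0$. Dominated convergence gives $-\kappa(\rho)\le\mathbb E[\rho f]$. On the other hand, (12) and (11) give
$$\mathbb E[\rho f]\le-\kappa(\rho)+\mathbb E[\bar\rho\, e^{f-\ell}]-1\le-\kappa(\rho). \tag{13}$$
Thus equality holds throughout (13). It follows that $\kappa(\rho)=\|f\|_2^2/u$. Since $\|\rho-1\|_2=\|f\|_2/u$, we obtain $\sigma_b\ge\|f\|_2$.

Conversely, for any density $\rho'\in L^2$ and any centred $\xi\in\mathcal C$, (12) gives
$$\kappa(\rho')\le\mathbb E[(1-\rho')\xi]\le\|\rho'-1\|_2\,\|\xi\|_2 .$$
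Therefore $\sigma_b=\|f\|_2$, and this is the smallest norm of a centred element of $\mathcal C$.

We now turn $f$ into a learner. Put $p_*=\hat p_0e^f$ on $\{q>0\}$. Equality in (13) shows that $p_*(\cdot|x)$ has mass one for almost every $x$ with $\bar\rho(x)>0$. Where $\bar\rho(x)=0$, we have $f=u$. By (11), a fixed null density $p_\theta$ then has mass at most $e^{-u}<1$ on $\{q>0\}$. For these $x$, place the missing mass of $p_*$ on $\{q=0\}$ in proportion to $p_\theta$. The result is a probability density with log ratio $f$ almost surely.

Its edge is $0\ne\gamma_b$, so it differs from $q$. Let $D=\{p_*>q\}$ and $h=\mathbf 1_D-P_*(D|x)$, where $P_*$ has density $p_*$. Then $\mathbb Eh<0$. By Lemma A.3, for large $m$ there is $\lambda_m\to0$ such that the density $p_*(1+\lambda_mh)$ has edge
$$\mu_m=-c\,\big(\Lambda(m)-\Lambda(m-1)\big).$$
Use $p_*$ for the remaining $m$. The increments $f+\log(1+\lambda_mh)$ are independent across batches, are dominated by $|f|$ plus a constant, and have variances tending to $\sigma_b^2$. The Hartman–Wintner theorem gives $\limsup_MS_M/\Lambda(M)=\sigma_b-c<0$. ∎

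### B.3 Classifiers with Arbitrary Batch Sizes

Let $\pi(y|z)=\mathbb P(Y=y\mid Z=z)$. On a batch of size $b$, let $N_{yz}$ and $N_z$ be the counts and $\hat\pi$ the empirical conditional law. The log ratio is $\xi=U-\Pi$, where
$$U=\sum_{i\le b}\log\frac{g(Y_i|X_i,Z_i)}{\pi(Y_i|Z_i)},\qquad\Pi=\sum_zN_z\,\mathrm{KL}\big(\hat\pi(\cdot|z)\,\|\,\pi(\cdot|z)\big)\ge0 .$$
Given the past, the summands of $U$ are i.i.d. and at most $t_*=-\log\min_{y,z}\pi(y|z)$.

Let $n=|\mathcal Y||\mathcal Z|$. The divergence between two probability vectors is at most the sum of the binary divergences of their coordinates. Conditioning on the $Z_i$ and applying Chernoff's bound to each cell gives
$$\mathbb P(\Pi>t)\le2ne^{-t/n}. \tag{14}$$
The vector with entries $(N_{yz}-N_z\pi(y|z))/\sqrt{b\,\mathbb P(Y=y,Z=z)}$ is a normalized sum of i.i.d. centred vectors. Its covariance is an orthogonal projection of rank $d$. Let $G_b$ be its coordinates in an orthonormal basis of the range. The central limit theorem and a Taylor expansion give, as $b\to\infty$,
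$$G_b\Rightarrow N(0,I_d),\qquad\Pi-\tfrac12|G_b|^2\to0\ \text{ in probability}. \tag{15}$$

To verify (O), we combine the first passage argument of Hoffmann-Jørgensen (1974) with an inequality of Feige (2006). Feige's inequality states that a sum $\Sigma$ of independent nonnegative variables, each with mean at most one, satisfies $\mathbb P(\Sigma<\mathbb E\Sigma+1)\ge1/13$.

**Lemma B.3.** Let $W$ be a sum of $b$ independent variables, each with nonnegative mean and bounded above by $t>0$. If $z>0$ and $\eta=\mathbb P(W>z)\le1/26$, then
$$\mathbb E(W-z)^+\le54\,(z+t)\,\eta .$$

*Proof.* Let $W_k$ be the partial sums. Apply Feige's inequality to the variables $1-(W_i-W_{i-1})/t$ with $i>k$. This gives $\mathbb P(W-W_k>-t)\ge1/13$ for every $k$.

Let $J$ be the first index with $W_J>z+t$. By independence, $\mathbb P(J\le b)\le13\eta$. Also $W_J\le z+2t$, and Jensen's inequality gives $\mathbb E(W-W_k)^+\le\mathbb EW^+$. Hence
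$$\mathbb E(W-z-2t)^+\le\sum_{k\le b}\mathbb P(J=k)\,\mathbb E(W-W_k)^+\le13\eta\,\mathbb EW^+ .$$
Since $13\eta\le1/2$, this implies $\mathbb EW^+\le2(z+2t)$. Therefore $\mathbb E(W-z)^+\le2t\eta+26\eta(z+2t)$. ∎

**Lemma B.4.** Let $v$ be the variance of a $K$-modification $\xi'$ of $\xi=U-\Pi$. The following bounds hold uniformly over classifiers.

(i) There is $\omega>0$, depending only on $Q$, such that $v\ge\omega/(4+4b^2)$ for all $b\ge2$ and $K\ge1$.

(ii) For every $\epsilon>0$, we have $v\ge d/2-\epsilon$ once $b$ and $K$ are large enough.

*Proof.* (i) Take independent copies of the first two observations. Form the four batches obtained by replacing neither, one or both of them. In the alternating sum of the four values of $\xi$, the classifier's terms cancel because they are additive over observations.

Fix $z$ and $y\ne y'$. With some probability $\omega>0$, both originals lie in the cell $(y,z)$ and both copies lie in $(y',z)$. On this event the alternating sum is, up to sign, a second difference of
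$$k\mapsto k\log k+(k_0-k)\log(k_0-k),$$
where $k_0\le b$ is the total count in the two cells. The second derivative is at least $4/b$. So at least one of the four values satisfies $|\xi-\mathbb E\xi|\ge1/b$. All four have the same law, and Chebyshev's inequality for $\xi'$ gives
$$\omega\le4\,\mathbb P(|\xi-\mathbb E\xi|\ge1/b)\le4\,(v/K+b^2v).$$

(ii) Suppose not. Then there is a sequence of classifiers and modifications with $b,K\to\infty$ and $v<d/2-\epsilon$. Let $\mu=\mathbb E\xi$ along this sequence. The variables $\xi'-\mu$ are tight, and $\mathbb P(\xi'\ne\xi)\to0$. By (14), $U-\mu$ is tight as well.

Pass to a subsequence along which $(U-\mu,G_b)\Rightarrow(V,G)$. Each of these vectors is a sum of $b$ i.i.d. vectors with $b\to\infty$. The limit is therefore infinitely divisible (Kallenberg, 2002, Chapter 15). Since $G$ is Gaussian, uniqueness of the Lévy–Khintchine representation forces the Lévy measure onto the first coordinate axis. Consequently $V=\beta^\top G+V'$ for some $\beta\in\mathbb R^d$ and some $V'$ independent of $G$.

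By (15), $\xi'-\mu\Rightarrow V'+\beta^\top G-\frac12|G|^2$. Fatou's lemma, followed by conditioning on $V'$, gives
$$\liminf v\ge\mathrm{Var}\big(\beta^\top G-\tfrac12|G|^2\big)=|\beta|^2+d/2 .$$
This is a contradiction. ∎

**Proof of Theorem 4.1.** We first check (O), conditioning on the past. Let $\eta=\mathbb P_{m-1}(\xi_m>z)$ and $\delta_m=2ne^{-\sqrt m/n}$. By (14),
$$\mathbb P_{m-1}(U>z+\sqrt m)\le\eta+\delta_m .$$
Since $\mathbb E_{m-1}U\ge\mu_m$, adding $\mu_m^-/b_m$ to each summand of $U$ makes its mean nonnegative. Suppose $\eta+\delta_m\le1/26$. Apply Lemma B.3 to $U+\mu_m^-$, with level $z+\sqrt m+\mu_m^-$ and upper bound $t_*+\mu_m^-$. As $\xi_m\le U$,
$$\begin{aligned}\mathbb E_{m-1}(\xi_m-z)^+&\le\sqrt m\,\eta+\mathbb E_{m-1}(U-z-\sqrt m)^+\\&\le\sqrt m\,\eta+54\,(z+\sqrt m+2\mu_m^-+t_*)(\eta+\delta_m).\end{aligned}$$
This proves (O).

(a) Fix a large $K$. Use Lemma B.4(ii) with $\epsilon=d/4$ for large batches, and Lemma B.4(i) for the finitely many other sizes. All $v_{m,K}$ are then bounded below by one positive constant. Apply (9) and Lemma B.1.

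(b) Lemma B.4(ii) and (9) give $\liminf_MT_M/M\ge d/2$ almost surely. Apply Lemma B.1 with $\sigma=\sqrt{d/2}$.

(c) Let $h=q(y|x,z)/\pi(y|z)-1$. This function is bounded. Its mean is the expected $\chi^2$-divergence of $q(\cdot|X,Z)$ from $\pi(\cdot|Z)$, which is positive because $Q$ violates $H_0$.

Use the classifiers $g_m=\pi(1+\lambda_mh)$. By (14), $\mathbb E\Pi$ is bounded uniformly in the batch size. For large $m$, Lemma A.3 therefore gives $\lambda_m=O(1/b_m)$ with
$$\mu_m=b_m\,\mathbb E\log(1+\lambda_mh)-\mathbb E\Pi=-\frac c{\sqrt2}\big(\Lambda(m)-\Lambda(m-1)\big).$$
Take $\lambda_m=0$ for the remaining $m$.

The sums $U$ are uniformly bounded and have variances $O(1/b_m)$. By (14) and (15), the variance of $\Pi$ tends to $d/2$. Thus the $\xi_m$ are independent, have uniformly exponential tails, and have variances tending to $d/2$. The Hartman–Wintner theorem gives
$$\limsup_{M\to\infty}\frac{S_M}{\sqrt{M\log\log M}}=\sqrt d-c<0\quad\text{almost surely},$$
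so the test fails. ∎
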